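\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title[A Short Proof of the Two-sample DKW Inequalities]{A Short Proof of the Dvoretzky--Kiefer--Wolfowitz Inequalities for Two Samples of Equal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $KS_{n,n}$ be the Kolmogorov--Smirnov statistic of two independent samples of size $n$ from one continuous distribution. Wei and Dudley showed that $\Pr(KS_{n,n}\geq M)\leq 2\exp(-2M^2)$ for all $M>0$ exactly when $n\geq 458$, and they bounded the constant that must replace $2$ for smaller $n$. Their proof uses a computer search over $n<6395$. We give a short proof of all parts of their theorem, with the same constants, that uses neither a search nor Stirling's formula. It also gives an explicit counterexample for every $n\leq 457$, namely $M=\lfloor 5\sqrt n/3\rfloor/\sqrt{2n}$.
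\end{abstract}

\maketitle

\section{Introduction}

Let $F_n$ and $G_n$ be the empirical distribution functions of two independent samples, each of $n$ i.i.d.\ variables with a continuous distribution function $F$. For one sample, Dvoretzky, Kiefer, and Wolfowitz \cite{DKW} bounded $\Pr(\sqrt n\sup|F_n-F|\geq M)$ by a constant times $\exp(-2M^2)$, and Massart \cite{Massart} showed that the best constant is $2$. Shorter proofs of Massart's theorem have been given by Reeve \cite{Reeve} and Le Boudec \cite{LeBoudec}.

For two samples put $KS_{n,n}:=\sqrt{n/2}\,\sup|F_n-G_n|$. In the terminology of Wei and Dudley \cite{WDlong,WD}, the \emph{DKW inequality} with constant $C$ is the statement
\begin{equation}\label{dkw}
\Pr(KS_{n,n}\geq M)\leq C\exp(-2M^2)\quad\text{for all } M>0,
\end{equation}
and the \emph{DKWM inequality} is the case $C=2$. Write the least $C$ for which (\ref{dkw}) holds as $2(1+\delta_n)$. Our purpose is a simpler proof of their main result.

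\begin{theorem}[Wei and Dudley]\label{main}
For two samples of size $n$:
\begin{itemize}
\item[$(a)$] One can take $C=e$ in $(\ref{dkw})$ for every $n\geq1$.
\item[$(b)$] One can take $C=2.16863$ for every $n\geq 4$.
\item[$(c)$] One can take $C=2$ for every $n\geq 458$.
\item[$(d)$] If $n\leq 457$, the DKWM inequality is violated at $M=k/\sqrt{2n}$ for some integer $k$ with $1\leq k\leq n$.
\item[$(e)$] We have $\delta_n>0$ for $n\leq 457$, and
\[
\delta_n<-\frac{0.07}{n}+\frac{40}{n^2}-\frac{400}{n^3}\qquad\text{for }12\leq n\leq 457.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The smallest attainable $p$-value is $2/\binom{2n}{n}$, so part (b) covers exactly those $n$ for which the test can reject at level $0.05$.
\end{remark}

Wei and Dudley prove (c) for $n\geq 6395$ by applying Stirling's formula with error bounds in two ranges of $k$. The rest of the theorem, including all of (d) and (e), depends on a computer check of several hundred thousand pairs $(n,k)$. The closest later work known to us is that of Greene and Wellner \cite{GW}. Among other results they obtain one-sided versions of (a) and (b), using the estimates of Wei and Dudley and a computation for $n\leq 107$.

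Section \ref{proof} derives all five parts from two lemmas. The numerical input consists of fifteen closed-form values for $n\leq 5$, listed in Appendix \ref{small}, and about ten values of elementary functions, given where they are used. A pocket calculator suffices to check them. We do not treat unequal sample sizes, for which \cite{WDlong} reports computations and states a conjecture.

\section{Proof of Theorem \ref{main}}\label{proof}

Like Wei and Dudley, we begin with the exact distribution of $KS_{n,n}$, found by Gnedenko and Korolyuk \cite{GK}. We include the classical reflection argument for completeness. For integers $j\geq0$ let $b_j:=\binom{2n}{n+j}/\binom{2n}{n}$, so that $b_j=0$ for $j>n$.

\begin{proposition}[Gnedenko and Korolyuk]\label{GKprop}
For $k=1,\dots,n$,
\[
\Pr\bigl(KS_{n,n}\geq k/\sqrt{2n}\bigr)=2(b_k-b_{2k}+b_{3k}-\cdots).
\]
\end{proposition}

\begin{proof}
Along the ordered pooled sample, $n(F_n-G_n)$ is a uniformly random path of $2n$ steps $\pm1$ from $0$ to $0$. The event in question is that it visits $\{k,-k\}$. Give each path of $2n$ steps from $0$ to $2ik$, $i\in\mathbb Z$, the sign $(-1)^i$. On those that visit $\{k,-k\}$, reflection after the first visit is a sign-reversing involution. The others end at $0$, so their number is $\sum_{i\in\mathbb Z}(-1)^i\binom{2n}{n+ik}$. Divide by $\binom{2n}{n}$ and subtract from $1$.
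\end{proof}

\begin{notation}
From now on $k$ is an integer with $1\leq k\leq n$, and
\[
x:=\frac{k^2}{n},\qquad R=R(n,k):=\frac{\Pr(KS_{n,n}\geq k/\sqrt{2n})}{2e^{-x}}.
\]
Let $h_j:=\ln b_j+j^2/n$, with $h_j=-\infty$ for $j>n$, and let
\[
g(x):=\frac{x(3-x)}{6},\qquad c(x):=-\frac x6+\frac{x^2}{4}-\frac{x^3}{15},\qquad a(x):=\frac{5x^2-3x}{2}.
\]
\end{notation}

Since $KS_{n,n}$ takes only the values $k/\sqrt{2n}$, we have $1+\delta_n=\max_kR(n,k)$. Since $b_j$ is nonincreasing, Proposition \ref{GKprop} gives
\begin{equation}\label{sandwich}
e^{h_k}-e^{h_{2k}-3x}\ \leq\ R\ \leq\ e^x(b_k-b_{2k}+b_{3k})\ \leq\ e^{h_k}.
\end{equation}

The proof is guided by the approximation $\ln R\approx g(x)/n-e^{-3x}$. It suggests a threshold near the maximum of $g(x)e^{3x}$, which is about $445$. Lemmas \ref{taylor} and \ref{upper} turn the approximation into inequalities accurate enough to separate $457$ from $458$. In Propositions \ref{partc}, \ref{partd} and \ref{parte}, monotonicity and concavity then do the work of the computer search.

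The polynomials $g$ and $c$ already occur in Wei and Dudley's upper bound for $h_k$, and they observed that $b_{2k}$ must be taken into account when $x<3$. Instead of Stirling's formula we use the identity
\begin{equation}\label{ratio}
\ln\frac{b_{j-1}}{b_j}=\ln\frac{n+j}{n-j+1}=\ell\bigl(j-\tfrac12\bigr),\qquad \ell(s):=\ln\frac{\nu+s}{\nu-s},\quad \nu:=n+\tfrac12,
\end{equation}
for $1\leq j\leq n$. D\"umbgen used it to show that $b_k\leq\exp(-k^2/\nu)$; see \cite[proof of Theorem 3]{GW}.

\begin{lemma}\label{taylor}
Write $nh_k=g(x)+c(x)/n+\varepsilon$. Then $\varepsilon\leq x^3/(6n^2)$. If $x\leq 3$, then also $\varepsilon\geq -x^2/(6n^2)$.
\end{lemma}

\begin{proof}
Taylor's formula gives
\[
\ln\Bigl(1-\frac{j-1}{n}\Bigr)-\ln\Bigl(1+\frac jn\Bigr)=\sum_{r=1}^5\frac{(-j)^r-(j-1)^r}{rn^r}+\rho_j,
\]
where
\[
\rho_j=\frac1{n^5}\int_0^1 s^5\Bigl(\frac{j^6}{n+js}-\frac{(j-1)^6}{n-(j-1)s}\Bigr)\,ds\ \leq\ \frac{j^6-(j-1)^6}{6n^6}.
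\]
Sum over $j=1,\dots,k$. By (\ref{ratio}) the left side sums to $\ln b_k$. For $r=1,\dots,5$ the numerators $(-j)^r-(j-1)^r$ sum to
\[
-k^2,\qquad k^2,\qquad -\frac{k^4+k^2}{2},\qquad k^4,\qquad -\frac{2k^6+5k^4-k^2}{6}.
\]
Substituting $k^2=nx$, we obtain
\[
\varepsilon=-\frac{x^2}{6n^2}\Bigl(1-\frac1{5k^2}\Bigr)+n\sum_{j=1}^k\rho_j .
\]
The bounds for the $\rho_j$ telescope, giving $\varepsilon\leq k^6/(6n^5)=x^3/(6n^2)$.

For the lower bound it is enough to show that $\rho_j\geq0$. If $x\leq3$, then $n\geq j^2/3$, so for $0\leq s\leq1$,
\[
\frac{n-(j-1)s}{n+js}\geq\frac{n-j+1}{n+j}\geq\frac{j^2-3j+3}{j(j+3)}\geq\frac{(j-1)^6}{j^6}.
\]
The last step is the product of $j(j^2-3j+3)\geq(j-1)^3$ and the AM--GM inequality $j^4\geq(j-1)^3(j+3)$. Thus the integrand in $\rho_j$ is nonnegative.
\end{proof}

\begin{corollary}\label{cor}\leavevmode
\begin{itemize}
\item[$(a)$] For $n\geq6$ we have $nh_k\leq0.45$, and $h_k\leq 0$ if $x\geq4$.
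\item[$(b)$] For $n\geq60$ we have $nh_k\leq g(x)+1/(6n)$, and $nh_k\leq g(x)$ if $x\geq4$.
\item[$(c)$] Let $2\leq x\leq25/9$. Then $nh_k\geq g(x)/2$ for $n\geq6$, and $nh_k\geq g(x)$ for $n\geq60$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) In the upper bound of Lemma \ref{taylor} the total coefficient of $x^3$ is negative, so
\[
nh_k\leq\frac{3n-1}{6n}\,x-\frac{2n-3}{12n}\,x^2\leq\frac{(3n-1)^2}{12n(2n-3)}\leq0.45 .
\]
The last inequality is $9n^2-51n-5\geq0$, which holds for $n\geq6$. The quadratic in $x$ is also at most $x/2-x^2/8$, which gives the second claim.

(b) Here $nh_k\leq g(x)+p(x)/n$, where $p(x)=-x/6+x^2(90-23x)/360$. Clearly $p(x)<0$ for $x\geq4$. The maximum of $p$ on $[0,\infty)$ is attained at $(30+2\sqrt{110})/23$ and equals $0.163\ldots<1/6$.

(c) On $[2,25/9]$ the function $c(x)/x$ is decreasing, so $c(x)/x\geq13/972>x/360$. For $n\geq60$ this gives $c(x)/n\geq x^2/(6n^2)$. For $n\geq6$ use $c(x)>0$ and $x^2/(6n^2)\leq x^2/216\leq g(x)/2$.
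\end{proof}

\begin{lemma}\label{upper}
If $n\geq60$ and $R>1$, then $\ln2<x\leq3$ and
\begin{equation}\label{key}
n\ln R\leq g(x)+\frac1{6n}-n\exp\Bigl(-3x-\frac{a(x)}{n}-\frac{142}{n^2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
A probability is at most $1$, so $R\leq e^x/2$ and $x>\ln2$. In particular $a(x)>0$. If $x>3$, then $k^2\geq3n+1$, so $g(x)<-1/(2n)$. Corollary \ref{cor}(b) would then give $R\leq e^{h_k}<1$. Hence $x\leq3$, and so $3k\leq n$.

Let $q:=b_{2k}/b_k\in(0,1)$. Since $\ell'\geq2/\nu$, (\ref{ratio}) gives
\[
\ln\frac{b_{2k}}{b_{3k}}-\ln\frac{b_k}{b_{2k}}=\sum_{j=k+1}^{2k}\bigl[\ell\bigl(j+k-\tfrac12\bigr)-\ell\bigl(j-\tfrac12\bigr)\bigr]\geq\frac{2k^2}{\nu}>\frac n\nu\ln4>\ln3 .
\]
That is, $b_{3k}/b_k\leq q^2/3$. As $1-q+q^2/3\leq1-q+q^2/2-q^3/6\leq e^{-q}$, it follows from (\ref{sandwich}) that
\[
\ln R\leq h_k-q .
\]

Corollary \ref{cor}(b) bounds $h_k$, so it remains to bound $q$ from below. For $0\leq s\leq2k$ and $u=s/\nu$ we have $u^2\leq4x/n\leq1/5$, and therefore
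\[
\ell(s)\leq2u+\frac{2u^3}{3}+\frac{2u^5}{5(1-u^2)}\leq2u+\frac{2u^3}{3}+\frac{u^5}{2}.
\]
By (\ref{ratio}) and the convexity of $\ell$ on $[0,\nu)$,
\[
-\ln q\leq\int_k^{2k}\ell(s)\,ds\leq\frac{3k^2}{\nu}+\frac{5k^4}{2\nu^3}+\frac{21k^6}{4\nu^5}
\leq\Bigl(3x-\frac{3x}{2\nu}\Bigr)+\frac{5x^2}{2\nu}+\frac{21x^3}{4n^2}.
\]
Since $a(x)>0$ and $x\leq 3$, this is at most $3x+a(x)/n+142/n^2$.
\end{proof}

\begin{proposition}\label{partc}
If $n\geq458$, then $R(n,k)\leq1$ for all $k$.
\end{proposition}

\begin{proof}
Suppose $R>1$. By Lemma \ref{upper}, $\ln2<x\leq3$ and
\[
n<\Phi(x):=\Bigl(g(x)+\frac1{2748}\Bigr)\exp\Bigl(3x+\frac{a(x)}{458}+\frac{142}{458^2}\Bigr).
\]

If $k\leq35$, then $x\leq1225/458<2.7$. On $[\ln2,2.7]$ both $a'$ and $g'+3g=(3+7x-3x^2)/6$ are positive, so $\Phi$ is increasing there. Thus
\[
n<\Phi(1225/458)=457.89\ldots,
\]
a contradiction.

If $k\geq36$, note that $xg(x)e^{3x}$ has derivative $x(2+2x-x^2)e^{3x}/2$. Its maximum on $[0,3]$ is therefore $e^{3+3\sqrt3}/3$, attained at $1+\sqrt3$. Since $a(x)\leq18$,
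\[
1296\leq k^2=nx<x\Phi(x)\leq\Bigl(\frac{e^{3+3\sqrt3}}{3}+\frac{3e^9}{2748}\Bigr)e^{0.04}<1268,
\]
again a contradiction.
\end{proof}

\begin{proposition}\label{partd}
If $n\leq457$ and $k=\lfloor5\sqrt n/3\rfloor$, then $R(n,k)>1$.
\end{proposition}

\begin{proof}
For $n\leq5$ see Appendix \ref{small}. Let $n\geq6$, so that $4\leq k\leq n$. Clearly $x\leq25/9$. Also $x\geq2$, because $n<9(k+1)^2/25$ gives $n\leq8$ if $k=4$, $n\leq12$ if $k=5$, and $n<k^2/2$ if $k\geq6$. By (\ref{sandwich}),
\begin{equation}\label{lower}
R-1\geq h_k-e^{h_{2k}-3x}.
\end{equation}
We bound $h_k$ by Corollary \ref{cor}(c). We bound $h_{2k}$, when it is finite, by Corollary \ref{cor}(a) or (b) with $2k$ and $4x$ in place of $k$ and $x$. We also use repeatedly that a log-concave function on a closed interval is smallest at an endpoint.

For $6\leq n<60$, (\ref{lower}) gives $R-1\geq g(x)/(2n)-e^{-3x}$. The log-concave function $g(x)e^{3x}$ equals $134.4\ldots$ at $2$ and $428.0\ldots$ at $25/9$. So it exceeds $2n$, and $R>1$.

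For $60\leq n\leq457$ we have $h_{2k}\leq g(4x)/n\leq g(4x)/457$, since $g(4x)<0$. So
\[
R-1\geq\frac{g(x)}{n}-\frac{g(x)}{\Psi(x)},\qquad\text{where}\quad\Psi(x):=g(x)\exp\Bigl(3x-\frac{g(4x)}{457}\Bigr),
\]
and we need only show that $\Psi(x)>n$. On $[2,25/9]$ the function $\Psi$ is log-concave, because $(\ln\Psi)''=-x^{-2}-(3-x)^{-2}+16/1371<0$. We have $\Psi(2)>134$ and
\[
\Psi\Bigl(\frac{34^2}{441}\Bigr)=442.9\ldots,\qquad
\Psi\Bigl(\frac{35^2}{457}\Bigr)=457.1\ldots,\qquad
\Psi\Bigl(\frac{35^2}{441}\Bigr)=442.3\ldots,
\]
where $35^2/441=25/9$. There are three cases.

\begin{itemize}
\item If $n\geq441$, then $k=35$ and $x\in[35^2/457,\,35^2/441]$. The log-concave function $x\Psi(x)$ exceeds $35^2$ at both endpoints, so $\Psi(x)>35^2/x=n$.

\item If $n<441$ and $x\in[34^2/441,\,35^2/441]$, then $\Psi(x)>441>n$.

\item Otherwise $x\in[2,\,34^2/441]$. On this interval $(5/3-\sqrt x)^2$ is log-concave, since its logarithmic derivative $-1/[\sqrt x(5/3-\sqrt x)]$ is decreasing. It exceeds $0.06$ at the left endpoint and equals $1/441$ at the right. Hence $(5/3-\sqrt x)^2\Psi(x)>1$ at both endpoints, and so throughout. By the choice of $k$ we have $0<5/3-\sqrt x<1/\sqrt n$, so $\Psi(x)>n$.\qedhere
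\end{itemize}
\end{proof}

\begin{proposition}\label{parte}
For $n\geq6$,
\begin{equation}\label{crude}
n\delta_n\leq0.45+0.2025/n .
\end{equation}
For $12\leq n\leq457$ we have $n\delta_n<B(n):=-0.07+40/n-400/n^2$.
\end{proposition}

\begin{proof}
We use $e^y\leq1+y+y^2$ for $0\leq y\leq1$. By (\ref{sandwich}) and Corollary \ref{cor}(a), $\ln R\leq0.45/n$, which gives (\ref{crude}).

As a function of $1/n$, $B$ is concave, and $B(12)=B(60)=5/9-0.07>0.48$. So for $12\leq n\leq60$, (\ref{crude}) gives $n\delta_n<0.47<B(n)$.

Now let $60\leq n\leq457$, and choose $k$ with $R=1+\delta_n$. Then $R>1$ by Proposition \ref{partd}, so Lemma \ref{upper} applies. As $x\leq3$, we have $a(x)\leq6x$. In (\ref{key}) use the tangent line inequality $e^w\geq0.12\,(1+w-\ln0.12)$ with $w=\ln n-3x-6x/n-142/n^2$. This yields
\[
n\ln R\leq\Bigl[\Bigl(0.86+\frac{0.72}{n}\Bigr)x-\frac{x^2}{6}\Bigr]-0.12-0.12\ln\frac{n}{0.12}+\frac1{6n}+\frac{17.04}{n^2}.
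\]
The quadratic in brackets is at most
\[
\frac32\Bigl(0.86+\frac{0.72}{n}\Bigr)^2=1.1094+\frac{1.8576}{n}+\frac{0.7776}{n^2}.
\]
Also $n\delta_n\leq n\ln R+0.2025/n$. Collecting terms and enlarging the last two coefficients, we get
\[
n\delta_n\leq0.9894-0.12\ln\frac{n}{0.12}+\frac{2.3}{n}+\frac{20.5}{n^2}.
\]
Hence
\[
B(n)-n\delta_n\geq D(n):=0.12\ln\frac{n}{0.12}+\frac{37.7}{n}-\frac{420.5}{n^2}-1.0594 .
\]
Since $t^3D'(t)=(t-290)(0.12t-2.9)$, the minimum of $D$ on $[60,\infty)$ is
\[
D(290)=0.12\ln(7250/3)-0.9344=0.0004\ldots>0.\qedhere
\]
\end{proof}

We can now collect the parts of Theorem \ref{main}. By (\ref{crude}), $2(1+\delta_n)<2.162$ for $n\geq6$. Together with Appendix \ref{small}, this proves (a) and (b). Part (c) is Proposition \ref{partc}. Part (d) and the first claim of (e) follow from Proposition \ref{partd}, and the rest of (e) from Proposition \ref{parte}. \qed

\appendix
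\section{Details for $n\leq5$}\label{small}

Proposition \ref{GKprop} gives the following values of $R(n,k)$. Each entry is followed by its value rounded to two decimals. Boldface marks $k=\lfloor5\sqrt n/3\rfloor$.

{\small
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|lllll}
n& k=1 & k=2 & k=3 & k=4 & k=5\\ \hline
1& \frac12e,\ \mathbf{1.36} &&&&\\
2& \frac12e^{1/2},\ 0.82 & \frac16e^2,\ \mathbf{1.23} &&&\\
3& \frac12e^{1/3},\ 0.70 & \frac3{10}e^{4/3},\ \mathbf{1.14} & \frac1{20}e^3,\ 1.00 &&\\
4& \frac12e^{1/4},\ 0.64 & \frac{27}{70}e,\ 1.05 & \frac4{35}e^{9/4},\ \mathbf{1.08} & \frac1{70}e^4,\ 0.78 &\\
5& \frac12e^{1/5},\ 0.61 & \frac{55}{126}e^{4/5},\ 0.97 & \frac5{28}e^{9/5},\ \mathbf{1.08} & \frac5{126}e^{16/5},\ 0.97 & \frac1{252}e^5,\ 0.59
\end{array}
\]
}

The bold entries exceed $1$, as Proposition \ref{partd} requires. The largest entry is $e/2$, which gives Theorem \ref{main}(a) for $n\leq5$. The largest entries for $n=4$ and $n=5$ are $R(4,3)=1.084312\ldots$ and $R(5,3)=1.0802\ldots$. Both are less than $2.16863/2=1.084315$, which gives Theorem \ref{main}(b) for these $n$.

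\begin{thebibliography}{9}

\bibitem{DKW} A.\ Dvoretzky, J.\ Kiefer, J.\ Wolfowitz (1956). ``Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator.'' \emph{Ann.\ Math.\ Statist.} \textbf{27}, 642--669.

\bibitem{GK} B.\ V.\ Gnedenko, V.\ S.\ Korolyuk (1951). ``On the maximum discrepancy between two empirical distributions.'' \emph{Dokl.\ Akad.\ Nauk SSSR} \textbf{80}, 525--528.

\bibitem{GW} E.\ Greene, J.\ A.\ Wellner (2016). ``Finite sampling inequalities: an application to two-sample Kolmogorov--Smirnov statistics.'' \emph{Stochastic Process.\ Appl.} \textbf{126}, 3701--3715. arXiv:1502.00342.

\bibitem{LeBoudec} J.-Y.\ Le Boudec (2026). ``An elementary proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality.'' arXiv:2607.04387.

\bibitem{Massart} P.\ Massart (1990). ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.'' \emph{Ann.\ Probab.} \textbf{18}, 1269--1283.

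\bibitem{Reeve} H.\ W.\ J.\ Reeve (2024). ``A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality.'' arXiv:2403.16651.

\bibitem{WDlong} F.\ Wei, R.\ M.\ Dudley (2011). ``Dvoretzky--Kiefer--Wolfowitz inequalities for the two-sample case.'' arXiv:1107.5356.

\bibitem{WD} F.\ Wei, R.\ M.\ Dudley (2012). ``Two-sample Dvoretzky--Kiefer--Wolfowitz inequalities.'' \emph{Statist.\ Probab.\ Lett.} \textbf{82}, 636--644.

\end{thebibliography}
\end{document}
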